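\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algo2e,vlined,ruled]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\St}{{\rm St}(d,r)}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\sym}{{\rm sym}}
\newcommand{\grad}{{\rm grad}\,}
\newcommand{\NS}{{\rm NS}}
\newcommand{\supp}{{\rm supp}\,}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\newtheorem{assum}{Assumption}

\begin{document}

\title{Minimax-Optimal Retraction-Free Optimization over the Stiefel Manifold without Parameter Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Retraction-free methods minimize an average of $N$ smooth functions over the Stiefel manifold using only matrix products. For the landing iteration with penalty parameter $1/3$, Zhang, Hu, Lai, Lin and Wen bound the squared gradient norm after $K$ stochastic steps by $\mathcal O(\log K/\sqrt K)$. We determine the best possible rate under their assumption that every component is smooth. Up to universal constants, it is $\min\{\sqrt N L^2/K,\ L^2/K+(\sigma L^2/K)^{2/3}\}$, where $L$ is the scale of the problem and $\sigma^2$ is the variance of the component gradients. We attain this rate with the same landing iteration, from any full-rank initial point and without knowing $L$ or $\sigma$. We then prove a matching lower bound for all randomized algorithms in high dimension, with or without retractions. The known Euclidean hard instances for smooth components do not fit into a set of fixed diameter. Our construction does, because it erases the stages that have been completed.
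\end{abstract}

\section{Introduction}
Orthogonality constraints appear in principal component analysis, in neural network training and in the fine-tuning of language models. These applications lead to the problem
\begin{align}\label{prob}
\min_{X\in\R^{d\times r}}\quad & f(X)=\frac1N\sum_{i=1}^N f_i(X)\\
\text{s.t.}\quad & X\in\St:=\{X: X^\top X=I\}.\nonumber
\end{align}
Landing methods \cite{ablin22,ablin24} replace the retraction of a Riemannian method by a penalty step. Zhang, Hu, Lai, Lin and Wen \cite{zhang26} study the iteration
\begin{equation}\label{eq:it}
X_{k+1}=X_k-\alpha_k\Pcal_{X_k}(g_k)-\tfrac13X_k(X_k^\top X_k-I),
\end{equation}
where $g_k$ estimates $\nabla f(X_k)$ and $\Pcal_X(g):=g-X\sym(X^\top g)$. They assume that each $f_i$ is smooth, that $X_1$ is within $1/8$ of the manifold, and that the step sizes are below a problem-dependent threshold. Their main result \cite[Theorem 1]{zhang26} bounds the squared gradient norm by $\mathcal O(1/K)$ with exact gradients and by $\mathcal O(\log K/\sqrt K)$ with stochastic ones. In the stochastic case, the best squared constraint violation is $\mathcal O(\log K/K)$.

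This result removes the tuning of the penalty parameter, but not that of the step size. It also leaves open which rate is optimal for \eqref{prob}. We settle both points.
\begin{itemize}
\item We give a method based on \eqref{eq:it} whose only inputs are a full-rank matrix and a budget $K$. With $\mathcal O(K)$ component gradients, it reaches an expected squared gradient norm of order
\begin{equation}\label{eq:rate}
\Rcal_{\rm C}:=\min\Big\{\frac{\sqrt N L^2}{K},\ \frac{L^2}{K}+\Big(\frac{\sigma L^2}{K}\Big)^{2/3}\Big\},
\end{equation}
with no logarithmic factor (Theorem \ref{thm:upper}). The batch size is found by a majority vote on what limits the accuracy. The output violates the constraint by at most $4^{-K}$.
\item We prove that \eqref{eq:rate} cannot be improved in high dimension, for any $r$, $N$, $K$ and $\sigma\le L$ (Theorem \ref{thm:lower}). Thus retractions and knowledge of the constants can gain at most a constant factor.
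\end{itemize}

\subsection{Related Work}
\paragraph{Retraction-free methods}
Ablin et al.\ \cite{ablin24} analyze deterministic, stochastic and SAGA versions of landing. Zeng et al.\ \cite{zeng26} obtain a violation of the order of the squared step. A Newton--Schulz correction in every iteration reduces it further \cite{pogo,su26}. The stochastic stationarity rates in \cite{zeng26,su26} are those of stochastic gradient descent. For general equality constraints, Cui et al.\ \cite{cui26} reach gradient norm $\epsilon$ with $\mathcal O(\epsilon^{-3})$ samples, assuming Lipschitz second derivatives.

\paragraph{Variance reduction and adaptivity}
Our gradient estimator and the use of normalized steps come from SARAH and SPIDER \cite{sarah,spider}. With retractions and known constants, R-SPIDER \cite{rspider} already has the exponents in \eqref{eq:rate}. Yuan et al.\ \cite{rgr} form the estimator in the ambient space, as we do, and use retractions. They need $\mathcal O(N+\sqrt N\epsilon^{-2})$ gradients without knowing the Lipschitz constant, and $\tilde{\mathcal O}(\epsilon^{-3})$ with a separate online method. Adaptive Euclidean methods with the exponent $2/3$ are given in \cite{stormplus,jiang26}. Selecting among candidates with fresh samples is a known device \cite{gl13,jiang26}. To our knowledge, no earlier method for \eqref{prob} attains the joint dependence \eqref{eq:rate} on $L$, $\sigma$, $N$ and $K$ without knowing $L$ and $\sigma$, even with retractions.

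\paragraph{Lower bounds}
Chain constructions give tight Euclidean bounds for exact gradients \cite{carmon} and under mean-squared smoothness \cite{arjevani}. Smoothness of every component is a stronger assumption. For this class, Peng, Tang and Jia \cite{peng26} recently proved the Euclidean bound $\Omega(N+\sqrt NL\Delta\epsilon^{-2})$, where $\Delta$ is the initial gap. Their chain ends at distance of order $N^{1/4}\sqrt{\Delta/L}$ from its start. Shortening it to fit a set of fixed diameter therefore removes the factor $\sqrt N$. We borrow their idea of spreading each hidden direction over the components, together with their blockwise normalization. We localize the noise as in \cite{arjevani}, and we use a long valley in the spirit of Vavasis \cite{vavasis}. The new step is to couple the valley with the chain so that only a moving window of stages is active.

\subsection{Notation}
We write $\|\cdot\|$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, and $\sym(A)=(A+A^\top)/2$. Set $E(X):=X^\top X-I$ and $\hat\nabla f(X):=\Pcal_X(\nabla f(X))$. On $\St$, the latter is the Riemannian gradient $\grad f(X)$. A nearest point to $X$ on $\St$ is its polar factor $\bar X$, and $\|X-\bar X\|\le\|E(X)\|$. Let $\bar U:=\{X:\|X-\bar X\|\le1/8\}$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

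\section{Finite-Sum Optimization over the Stiefel Manifold}
This section fixes the problem class and collects the geometric facts that we need.

\subsection{Problem Class and Oracles}
\begin{assum}\label{assum}
On the convex hull of $\bar U$, each $\nabla f_i$ is $L$-Lipschitz and $\|\nabla f\|\le L$. The values of $f$ on $\St$ differ by at most $L$. One of the following oracles is available, with $0\le\sigma\le L$.
\begin{itemize}
\item[(C)] A call $(i,X)$ returns $\nabla f_i(X)$, and on $\bar U$ we have $\frac1N\sum_i\|\nabla f_i-\nabla f\|^2\le\sigma^2$.
\item[(S)] A call $X\in\bar U$ uses fresh randomness to return an unbiased estimate of $\nabla f(X)$ with variance at most $\sigma^2$.
\end{itemize}
\end{assum}
By compactness, every problem satisfying \cite[Assumption 1]{zhang26} satisfies these bounds for some $L$ and $\sigma$. The component oracle (C) is the one behind mini-batch gradients, and it is our main subject. Exact gradients correspond to $N=1$. We include (S) to cover arbitrary unbiased estimators.

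Set $q=2$ under (C) and $q=1$ under (S). Let $G_n(X)$ be the average of $n$ fresh samples at $X$, with uniform indices under (C), and put $\sigma_n^2:=\sigma^2/n$. Under (C) with $n\ge N$, we instead let $G_n(X)=\nabla f(X)$ and $\sigma_n=0$. In all cases $G_n$ costs at most $n$ calls and has variance at most $\sigma_n^2$.

\subsection{Geometry near the Manifold}
The Newton--Schulz map \cite{higham} is $\NS(X):=X-\frac12XE(X)$.
\begin{lem}[Basic estimates]\label{lem:basic}
Under Assumption \ref{assum}, for $X,Y\in\bar U$,
\[
\|\Pcal_X(g)\|\le\|g\|,\quad \|\hat\nabla f(X)-\hat\nabla f(Y)\|\le4L\|X-Y\|.
\]
If $\|E(X)\|<1$, then $\NS(X)$ has the same polar factor as $X$, and $\|E(\NS(X))\|\le\|E(X)\|^2$.
\end{lem}

\section{Retraction-free and Parameter-free Optimization}
We first describe a landing run with one integer parameter $p$, and then a rule that selects $p$.

\subsection{Variance-reduced Landing}
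Algorithm \ref{alg:land} refreshes its gradient estimate every $n=p^q$ steps. We call these steps anchors, and write $a(k)$ for the last anchor up to step $k$. With $D_k:=\Pcal_{X_k}(g_k)$, the step size is
\begin{equation}\label{eq:step}
\alpha_k=\frac{h}{\|D_k\|+10h\|g_k\|},\qquad h=\frac1{8\sqrt{pT}},
\end{equation}
and $\alpha_k=0$ if $g_k=0$. The second term of the denominator controls the normal component of $D_k$, which is nonzero off the manifold.

\begin{algorithm2e}[t]
\small\DontPrintSemicolon
\caption{Variance-reduced landing}\label{alg:land}
\KwIn{Integers $T,p\ge1$ and $X_1$ with $\|E(X_1)\|\le4h^2$.}
Set $n=p^q$.\;
\For{$k=1,\dots,T$}{
\uIf{$n$ divides $k-1$}{$g_k\gets G_n(X_k)$.}
\uElseIf{the oracle is {\rm(C)}}{Draw $i$ uniformly and set $g_k\gets g_{k-1}+\nabla f_i(X_k)-\nabla f_i(X_{k-1})$.}
\Else{$g_k\gets g_{k-1}$.}
Compute $X_{k+1}$ by \eqref{eq:it} and \eqref{eq:step}.\;
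}
Set $\bar D=\frac1T\sum_{k}\|D_k\|$.\;
Draw $\hat k$ uniformly from $\{k:\|D_k\|\le2\bar D\}$ and return $X_{\hat k}$.
\end{algorithm2e}

\subsection{Choosing the Batch Size by Voting}
A larger $p$ makes the anchors more accurate but the steps shorter, and the best value depends on $\sigma/L$. Algorithm \ref{alg:main} compares the estimated gradient norm $\gamma$ of each run with an estimate of its anchor errors,
\begin{equation}\label{eq:xi}
\xi=\|g_{a(\hat k)}-G_V(X_{a(\hat k)})\|+\frac2T\sum_{k=1}^T\|g_{a(k)}-g'_{a(k)}\|.
\end{equation}
Here $g'_a=G_n(X_a)$ is a second, independent batch at the anchor $a$, and $V$ is a validation batch size. The parameter $p$ doubles when most runs find that the anchor errors dominate. Short runs are cheap, so we repeat them more often. This avoids a logarithmic loss over the rounds.

\begin{algorithm2e}[t]
\small\DontPrintSemicolon
\caption{Parameter-free landing for \eqref{prob}}\label{alg:main}
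\KwIn{$X_0\in\R^{d\times r}$ of rank $r$ and an integer $K\ge1$.}
Set $J=\lfloor\log_2K\rfloor$, $R=(J+1)(J+3)$, $V=\lceil K/R\rceil$, $p=1$.\;
Apply $\NS$ repeatedly to $X_0/\|X_0\|$ until the result $X_1$ satisfies $\|E(X_1)\|\le1/(16K^2)$.\;
\For{$j=0,\dots,J$}{
\For{each of $2(J-j)+3$ independent runs}{
Run Algorithm \ref{alg:land} from $X_1$ with $T=2^j$ and $p$.\;
Apply $\NS$ to $X_{\hat k}$ exactly $J$ times to get $Y$.\;
Compute $\gamma=\|\Pcal_Y(G_V(Y))\|$, and $\xi$ by \eqref{eq:xi}.\;
Call the run \emph{noisy} if $\gamma\le2\xi$.\;
}
\If{most of these runs are noisy and $(2p)^{q+1}\le K$}{$p\gets2p$.}
}
Return the $Y$ with the smallest $\gamma$ among all $R$ runs.
\end{algorithm2e}

\section{Convergence Analysis}
We analyze one run, then the complete method, and finally show that its rate is optimal. Assumption \ref{assum} holds throughout.

\subsection{Landing on the Stiefel Manifold}
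The step size \eqref{eq:step} controls feasibility whatever the estimates $g_k$ are.
\begin{lem}[Feasibility of every iterate]\label{lem:feas}
In Algorithm \ref{alg:land}, $\|E(X_k)\|\le4h^2$ and $\|X_{k+1}-X_k\|\le2h$ for all $k$. In particular, $X_k\in\bar U$.
\end{lem}
Since the violation is of second order, $f$ itself can serve as the merit function.
\begin{lem}[One-step descent]\label{lem:descent}
Let $e_k=g_k-\nabla f(X_k)$ and $U_k=\alpha_kD_k/h$. Then $\|U_k\|\le1$ and
\begin{align*}
f(X_{k+1})\le{}& f(X_k)-h\|D_k\|+h\iprod{e_k}{U_k}\\
&+11h^2\|e_k\|+15Lh^2.
\end{align*}
\end{lem}
The next lemma shows that the test $\gamma\le2\xi$ separates the two sources of error.
\begin{lem}[Accuracy of one run]\label{lem:run}
For fixed inputs, Algorithm \ref{alg:land} satisfies
\begin{equation}\label{eq:run}
\E\|\hat\nabla f(X_{\hat k})\|^2\le C\big(L^2p/T+\sigma_n^2\big).
\end{equation}
For a run within Algorithm \ref{alg:main}, let $v$ be the larger of the error norms of its two batches $G_V$. There are random variables $\rho,\xi^0\ge0$, depending only on this run and its inputs, such that $\E\rho^2\le CL^2p/T$, $\E(\xi^0)^2\le C\sigma_n^2$, and
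\[
\gamma\le\begin{cases}2\xi^0+2v&\text{if the run is noisy},\\ 2\rho+4v&\text{otherwise}.\end{cases}
\]
\end{lem}

\begin{thm}[Convergence of Algorithm \ref{alg:main}]\label{thm:upper}
Algorithm \ref{alg:main} uses at most $CK$ oracle calls and at most $CK+C\log(\|X_0\|/\sigma_{\min}(X_0))$ matrix products. Its output always satisfies $\|Y^\top Y-I\|\le4^{-K}$, and the following bounds hold.
\begin{itemize}
\item (Component oracle) Under {\rm(C)}, with $\Rcal_{\rm C}$ as in \eqref{eq:rate},
\[
\E\|\hat\nabla f(Y)\|^2\le C\,\Rcal_{\rm C}.
\]
\item (General unbiased oracle) Under {\rm(S)},
\[
\E\|\hat\nabla f(Y)\|^2\le C\,\Rcal_{\rm S},\qquad \Rcal_{\rm S}:=\frac{L^2}K+\frac{\sigma L}{\sqrt K}.
\]
\end{itemize}
\end{thm}
Lemmas \ref{lem:basic}--\ref{lem:run} and Theorem \ref{thm:upper} are proved in Appendix \ref{app:upper}.

\begin{rmk}
Under (C), Theorem \ref{thm:upper} improves the rate $\log K/\sqrt K$ of \cite{zhang26} to $\min\{K^{-2/3},\sqrt N/K\}$. Under (S), it removes the logarithm. In both cases the same algorithm has rate $1/K$ when $\sigma=0$, and the conditions on the step size and on the initial distance disappear. Moreover, the proof in \cite{zhang26} keeps the iterates in $\bar U$ through a bound on $\|g_k\|$, whereas Lemma \ref{lem:feas} allows unbounded noise.
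\end{rmk}

The bound $4^{-K}$ is due to the classical quadratic convergence of the final Newton--Schulz steps. A single loop, with neither these steps nor the vote, already improves both stochastic rates of \cite{zhang26}. The following statement is immediate from \eqref{eq:run} and Lemma \ref{lem:feas}.
\begin{cor}[Convergence of Algorithm \ref{alg:land}]
Let $T=K$. Take $p=\lceil\min\{\sqrt N,K^{1/3}\}\rceil$ under {\rm(C)} and $p=\lceil\sqrt K\rceil$ under {\rm(S)}. Then
\[
\E\|\hat\nabla f(X_{\hat k})\|^2\le\frac{CL^2p}{K},\quad \max_k\|E(X_k)\|^2\le\frac1{256p^2K^2}.
\]
Under {\rm(C)} with $N\ge K^{2/3}$, these rates are $K^{-2/3}$ and $K^{-8/3}$.
\end{cor}

\subsection{A Matching Lower Bound}
We now allow any randomized algorithm. It may choose indices and query points in $\R^{d\times r}$ adaptively, and each call may return $f_i(X)$ as well as $\nabla f_i(X)$.
\begin{thm}[Optimality of the rate]\label{thm:lower}
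Let $N,K\ge1$, $L>0$, $0\le\sigma\le L$, $d\ge CK^3$ and $1\le r\le d$. For every algorithm that makes at most $K$ calls, there are smooth functions $f_1,\dots,f_N$ satisfying Assumption \ref{assum} with oracle {\rm(C)} for which the output $X$ obeys
\[
\E\big[\|\hat\nabla f(X)\|^2+L^2\|X^\top X-I\|^2\big]\ge c\,\Rcal_{\rm C}.
\]
\end{thm}
The proof is in Appendix \ref{app:lower}. Multiplying $K$ by a constant changes $\Rcal_{\rm C}$ by at most a constant factor, so Theorems \ref{thm:upper} and \ref{thm:lower} match.

\begin{rmk}
The hard instance has $pw$ stages for suitable integers $p$ and $w$. Each stage costs about $p^2$ calls and requires a move of length $w^{-1/2}$ in a new orthogonal direction. Keeping all these moves would require a domain of radius $\sqrt p$. We instead record progress in an additional variable that travels along a valley of length of order $p$ inside a fixed ball. Only $\mathcal O(w)$ stages near its current position are active, and the others relax to zero.
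\end{rmk}

\section{Conclusion}
We have determined the minimax rate for finite sums of smooth functions over the Stiefel manifold, and shown that the iteration \eqref{eq:it} attains it without any problem constants. The lower bound requires a large dimension $d$. It also uses one constant $L$ for the smoothness, the gradient norm and the range of $f$. Sharp rates in fixed dimension, or with these three quantities separated, are left for future work, as is a numerical study.

\clearpage
\onecolumn
\appendices
\numberwithin{equation}{section}
\numberwithin{lem}{section}

\section{Proofs for the Upper Bound}\label{app:upper}

\subsection{Proof of Lemma \ref{lem:basic}}
\begin{proof}
We have $\Pcal_X={\rm Id}-\mathcal A^*\mathcal A$ with $\mathcal Ag=\sym(X^\top g)$. Since $\|\mathcal A\|^2\le(9/8)^2\le2$, the operator $\Pcal_X$ has norm at most one. Hence
\[
\|\hat\nabla f(X)-\hat\nabla f(Y)\|\le L\|X-Y\|+\|(\Pcal_X-\Pcal_Y)\nabla f(Y)\|\le(1+\|X\|_2+\|Y\|_2)L\|X-Y\|\le4L\|X-Y\|.
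\]
The map $\NS$ keeps the singular vectors and sends each singular value $s$ to $s(3-s^2)/2$, which is positive for $0<s^2<3$. With $E=E(X)$, we have
\begin{equation}\label{eq:ns}
E(\NS(X))=(I+E)(I-E/2)^2-I=-\tfrac34E^2+\tfrac14E^3,
\end{equation}
which gives the last claim.
\end{proof}

\subsection{Proof of Lemma \ref{lem:feas}}
\begin{proof}
We use induction and drop the index $k$. Suppose that $E=E(X)$ satisfies $\|E\|\le4h^2\le1/16$, so that $\|X\|_2\le1.04$. Put $S=\sym(X^\top g)$. From $X^\top D=X^\top g-(I+E)S$ and \eqref{eq:step},
\begin{equation}\label{eq:normal}
\sym(X^\top D)=-\sym(ES),\qquad \alpha\|D\|\le h,\qquad \alpha\|g\|\le\tfrac1{10}.
\end{equation}
Expanding $X_+=X(I-E/3)-\alpha D$ gives
\[
E(X_+)=\big(\tfrac13E-\tfrac59E^2+\tfrac19E^3\big)+2\alpha\,\sym(ES)+\tfrac23\alpha\,\sym(EX^\top D)+\alpha^2D^\top D .
\]
As $h\le1/8$, it follows that $\|E(X_+)\|\le(0.37+0.21+0.09)\|E\|+h^2\le4h^2$. Also $\|XE\|/3\le1.4h^2$, so $\|X_+-X\|\le h+1.4h^2\le2h$.
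\end{proof}

\subsection{Proof of Lemma \ref{lem:descent}}
\begin{proof}
We keep the notation above. Smoothness and Lemma \ref{lem:feas} give
\[
f(X_+)\le f(X)-\alpha\iprod gD+h\iprod eU+1.4Lh^2+2Lh^2 .
\]
Since $g=D+XS$, \eqref{eq:normal} yields $\iprod gD=\|D\|^2-\iprod S{ES}$ and $\alpha|\iprod S{ES}|\le h^2\|g\|$. The inequality $s^2/(s+t)\ge s-t$ gives $\alpha\|D\|^2\ge h\|D\|-10h^2\|g\|$. Therefore $\alpha\iprod gD\ge h\|D\|-11h^2\|g\|$, and $\|g\|\le L+\|e\|$ finishes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:run}}
\begin{proof}
Write $e_k=e_{a(k)}+\eta_k$, and note that $\E\|e_a\|^2\le\sigma_n^2$ at each anchor. Under (C), $\eta_k$ is a sum of at most $p^2$ martingale differences, each with second moment at most $(2Lh)^2$. Under (S), $\eta_k=\nabla f(X_{a(k)})-\nabla f(X_k)$ has norm at most $2Lhp$. In both cases
\[
\E\|\eta_k\|^2\le4L^2h^2p^2\le L^2p/T .
\]
The batches $g'_a$ do not affect the trajectory, so we may also introduce them when proving \eqref{eq:run}. Define
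\[
Z=\frac1T\sum_{k=1}^T\iprod{g'_{a(k)}-\nabla f(X_{a(k)})}{U_k}.
\]
Given the trajectory, the $g'_a$ are independent and unbiased. If $n_a\le n$ steps use the anchor $a$, then $\E Z^2\le T^{-2}\sum_an_a^2\sigma^2/n\le L^2/T$.

All iterates are within $1/16$ of $\St$, so $f(X_1)-f(X_{T+1})\le2L$. Summing Lemma \ref{lem:descent} gives
\[
\bar D\le\frac1T\sum_k\|g_{a(k)}-g'_{a(k)}\|+\rho_1,\qquad
\rho_1:=\frac{2L}{hT}+15Lh+|Z|+\frac1T\sum_k\big(\|\eta_k\|+11h\|e_k\|\big).
\]
Since $1/(hT)=8\sqrt{p/T}$ and $h\le\min\{1,\sqrt{p/T}\}$, we have $\E\rho_1^2\le CL^2p/T$. Now set
\[
\xi^0=\|e_{a(\hat k)}\|+\frac2T\sum_k\|g_{a(k)}-g'_{a(k)}\|,\qquad \rho=2\rho_1+\|\eta_{\hat k}\|+32Lh^2 .
\]
At least $T/2$ indices satisfy $\|D_k\|\le2\bar D$. Given the trajectory, each index is thus selected with probability at most $2/T$. The stated bounds on $\E(\xi^0)^2$ and $\E\rho^2$ follow. By Lemma \ref{lem:basic},
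\[
\|\hat\nabla f(X_{\hat k})\|\le2\bar D+\|e_{\hat k}\|\le\xi^0+\rho-32Lh^2,
\]
which proves \eqref{eq:run}.

The matrices $Y$ and $X_{\hat k}$ lie within $4h^2$ of their common polar factor. Hence $\|\hat\nabla f(Y)\|\le\xi^0+\rho$. Moreover, $|\xi-\xi^0|\le v$ and $|\gamma-\|\hat\nabla f(Y)\||\le v$. If the run is noisy, then $\gamma\le2\xi\le2\xi^0+2v$. Otherwise $\gamma\le\xi+\rho+2v\le\gamma/2+\rho+2v$, as required.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
\emph{Cost and feasibility.} Let $\kappa_0=\|X_0\|/\sigma_{\min}(X_0)\ge\sqrt r$. The singular values of $X_0/\|X_0\|$ lie in $[1/\kappa_0,1]$. Applying \eqref{eq:ns} to each eigenvalue shows that $\|E\|\le\sqrt r\exp(-2^l/\kappa_0^2)$ after $l$ steps. The initialization therefore takes at most $C\log(2\kappa_0K)$ steps.

Let $p_j$ be the value of $p$ in round $j$, and let $p_{J+1}$ be its final value. Since $p_j\le2^j\le K$, the point $X_1$ is a valid input for every run. One run uses at most $4T+2n+2V$ calls and $C(T+J)$ matrix products, with $n\le K^{2/3}$. The total cost follows from $\sum_j2^j(2(J-j)+3)\le10K$ and $R\le CK^{1/6}$. By Lemmas \ref{lem:basic} and \ref{lem:feas}, every candidate satisfies $\|E(Y)\|\le16^{-2^J}\le4^{-K}$.

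\emph{A reference value of $p$.} Let $\Rcal$ be $\Rcal_{\rm C}$ or $\Rcal_{\rm S}$ according to the oracle, and put $\bar p=(\sigma^2K/L^2)^{1/(q+1)}$. Then $K\Rcal/L^2$ equals $\min\{\sqrt N,1+\bar p\}$ under (C) and $1+\bar p$ under (S). Let $p_*$ be the largest power of two not exceeding $\max\{1,\bar p\}$. Under (C), replace it by the least power of two that is at least $\sqrt N$, if that is smaller. With $\epsilon^2:=L^2p_*/K$,
\[
p_*^{q+1}\le K,\qquad \sigma^2_{p_*^q}\le8\epsilon^2,\qquad \epsilon^2\le2\Rcal .
\]
Say that round $j$ has type I if $p_j=p_*$, and type II if $p_j/2^j\le p_*/2^J$. Both properties are determined before the round starts. Conditionally on the earlier rounds, Lemma \ref{lem:run} gives $\E(\xi^0)^2\le C\epsilon^2$ for each run of a type I round, and $\E\rho^2\le C\epsilon^2$ for each run of a type II round.

\emph{One round is informative.} We claim that some type I round has a noisy majority, or some type II round has a non-noisy majority. Suppose that the first alternative fails. By induction, $p_j\le p_*$ for all $j\le J+1$, and every noisy majority doubles $p$. Since $2^{J+1}>K\ge p_*$, some round has a non-noisy majority. The last such round $j$ satisfies $p_j2^{J-j}=p_{J+1}\le p_*$, so it has type II.

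\emph{Tail bound.} Let $\gamma_{\min}$ and $v_{\max}$ be the extreme values over all runs. Suppose that $\gamma_{\min}>2\lambda\epsilon+4v_{\max}$. By the claim and Lemma \ref{lem:run}, either $\xi^0>\lambda\epsilon$ for most runs of a type I round, or $\rho>\lambda\epsilon$ for most runs of a type II round. Round $J-l$ consists of $2l+3$ conditionally independent runs. For $\lambda$ above a universal constant, Markov's inequality and a union bound give
\[
\mathbb P\big(\gamma_{\min}-4v_{\max}>2\lambda\epsilon\big)\le2\sum_{l\ge0}2^{2l+3}\Big(\frac C{\lambda^2}\Big)^{l+2}\le\frac{C}{\lambda^4}.
\]
Integration yields $\E(\gamma_{\min}-4v_{\max})_+^2\le C\epsilon^2$. The output satisfies $\|\hat\nabla f(Y)\|\le\gamma_{\min}+v_{\max}$, so it remains to show that $\E v_{\max}^2\le C\Rcal$.

\emph{Validation error.} We have $\E v_{\max}^2\le2R\sigma_V^2\le2R^2\sigma^2/K$. As $\sigma\le L$,
\[
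R^2\sigma^2/L^2\le CK^{1/3}\sigma^2/L^2\le C\bar p .
\]
This suffices under (S). Under (C), either $V\ge N$ and $v_{\max}=0$, or $\sqrt N\ge\sqrt{K/R}\ge cR^2\ge cR^2\sigma^2/L^2$. In both cases $\E v_{\max}^2\le C\Rcal$.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}
Fix integers $p,w\ge1$ with $n:=p^2\le N$, and put $m:=pw$. We call a function \emph{tame} if its value and the operator norms of its first two derivatives are bounded by a universal constant. Fix a $C^\infty$ function $\mathsf s$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\mathsf s'>0$ on $(0,1)$ and $\mathsf s(t)+\mathsf s(1-t)=1$. Define the smooth functions
\[
\chi(t)=\mathsf s(2-|t|),\quad \beta(t)=\mathsf s(1-|t|),\quad \psi(t)=\mathsf s(4t-1),\quad \phi(t)=\mathsf s(4t-2),\quad \theta(t)=2\mathsf s(t+\tfrac12)-1 .
\]
Note that $\sum_{j\in\mathbb Z}\beta(t-j)=1$ and that $\theta$ is odd.

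\subsection{A Long Valley in a Fixed Ball}
The function $\|\zeta\|^2$ is stationary only at the origin. Subtracting the function $\Pi$ below moves all stationary points to the far end of a valley. The function $\tau$ measures the position along this valley.

\begin{lem}[Valley]\label{lem:valley}
Let $d_1\ge p+13$. There are an open set $\Tcal\subset\{\zeta\in\R^{d_1}:\|\zeta\|\le7\}$, a smooth function $\tau:\Tcal\to\R$ with first and second derivatives bounded by $C$, and smooth tame functions $\Pi\ge0$ and $0\le\omega\le1$ with compact support in $\Tcal$, such that $\omega=1$ on $\supp\Pi$ and:
\begin{itemize}
\item[(i)] if $\|\zeta\|\le c$, then $\zeta\in\supp\Pi$ and $|\tau(\zeta)|\le1$;
\item[(ii)] if $\zeta\in\supp\Pi$ and $\tau(\zeta)\le p+1$, then $\|2\zeta-\nabla\Pi(\zeta)\|\ge c/p$.
\end{itemize}
\end{lem}
\begin{proof}
\emph{The curve.} Let $b(s)=\exp(-1/(4-s^2))$ for $|s|<2$, and $b(s)=0$ otherwise. Let $\Gamma_0(s)$ be the unit vector proportional to $(b(s-j))_{j\in\mathbb Z}$. Since $(\log b)''<0$, the ratio of its coordinates $j+1$ and $j$ has positive derivative on the interval where both are nonzero. Hence $\Gamma_0$ is an injective immersion. Shifting $s$ by one shifts the coordinates, and $\Gamma_0(s)\perp\Gamma_0(s')$ when $|s-s'|\ge4$. By compactness, $\|\Gamma_0(s)-\Gamma_0(s')\|\ge c\min\{1,|s-s'|\}$.

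For $s\in[-5,p+5]$, put
\[
\varrho(s)=\arctan s+s/p,\qquad \Gamma(s)=\varrho(s)\Gamma_0(s).
\]
This curve uses $p+13$ coordinates, so we regard it as a curve in $\R^{d_1}$. Its first three derivatives are bounded by $C$. We claim that
\begin{equation}\label{eq:embed}
\|\Gamma(s)-\Gamma(s')\|\ge c\min\{1,|s-s'|\}.
\end{equation}
If $ss'\le0$, the left side is at least $\max\{|\varrho(s)|,|\varrho(s')|\}$, because $\Gamma_0$ has nonnegative entries. If $ss'>0$, its square equals $(\varrho(s)-\varrho(s'))^2+\varrho(s)\varrho(s')\|\Gamma_0(s)-\Gamma_0(s')\|^2$. The first term suffices when $\min\{|s|,|s'|\}\le1$, and the second suffices otherwise. This proves \eqref{eq:embed}, and with it $\|\Gamma'\|\ge c$.

\emph{The tube.} Let $\mathsf d(\zeta)$ be the distance to the curve, and let $r_0\le1/10$ be a small universal constant. By \eqref{eq:embed}, the parameters $s$ with $\|\zeta-\Gamma(s)\|<3r_0$ lie in an interval of length $Cr_0$. On this interval $\|\zeta-\Gamma(s)\|\le Cr_0$, so $s\mapsto\|\zeta-\Gamma(s)\|^2$ is strongly convex there. Thus each $\zeta$ with $\mathsf d(\zeta)<3r_0$ has a unique nearest parameter $\tau(\zeta)$, which depends continuously on $\zeta$. Set $\Tcal=\{\mathsf d<3r_0,\ -4<\tau<p+4\}$. On $\Tcal$ we have $\|\zeta\|\le|\varrho(\tau)|+3r_0\le7$ and $\iprod{\zeta-\Gamma(\tau)}{\Gamma'(\tau)}=0$. Implicit differentiation gives
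\[
\nabla\tau=\frac{\Gamma'(\tau)}{\|\Gamma'(\tau)\|^2-\iprod{\zeta-\Gamma(\tau)}{\Gamma''(\tau)}},\qquad \nabla\mathsf d^2=2(\zeta-\Gamma(\tau)).
\]
For small $r_0$, the first two derivatives of $\tau$ and $\mathsf d^2$ are therefore bounded by $C$, and $\iota:=\iprod{\nabla\tau}{\Gamma'(\tau)}\in[\frac12,2]$.

With a universal constant $H\ge480$ to be chosen, define
\begin{gather*}
\Lambda(s)=\mathsf s(s+2)\big(H+48\varrho(s)\big),\qquad \eta=\chi(2\mathsf d/r_0),\\
\Pi=\eta\,\Lambda(\tau)\,\mathsf s(p+2-\tau),\qquad \omega=\chi(\mathsf d/r_0)\,\mathsf s(\tau+3)\,\mathsf s(p+3-\tau),
\end{gather*}
and extend $\Pi$ and $\omega$ by zero outside $\Tcal$. On $[-2,p+2]$ we have $|\varrho|\le5$, so $\Lambda\ge0$ and $\Lambda'\ge0$ there. The regularity and support properties follow. Statement (i) holds because $\Gamma(0)=0$ implies $\mathsf d\le\|\zeta\|$ and $|\varrho(\tau)|\le2\|\zeta\|$.

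\emph{Proof of (ii).} Let $g=2\zeta-\nabla\Pi$. We test $g$ along the curve and, when $\mathsf d>0$, away from it:
\[
g_\parallel:=\iprod g{\Gamma'(\tau)}=2\varrho\varrho'-\eta\iota\Lambda',\qquad
g_\perp:=\frac{\iprod g{\zeta-\Gamma(\tau)}}{\mathsf d}\ge2\mathsf d-2|\varrho|+\frac2{r_0}|\chi'(2\mathsf d/r_0)|\,\Lambda .
\]
Recall that $\varrho'\ge1/p$. If $\tau\le-1$, then $g_\parallel\le2\varrho\varrho'\le-1/p$. If $\tau>-1$, then $g_\parallel=\varrho'(2\varrho-48\eta\iota)$ and $\Lambda\ge H/2$, and there are four cases.
\begin{itemize}
\item If $\eta\ge1/2$, then $g_\parallel\le-2/p$.
\item If $\eta\le r_0/400$ and $|\varrho|\ge r_0/4$, then $|g_\parallel|\ge r_0/(4p)$.
\item If $\eta\le r_0/400$ and $|\varrho|<r_0/4$, then $\mathsf d\ge r_0/2$, and so $g_\perp\ge r_0/2$.
\item If $r_0/400\le\eta\le1/2$, then $|\chi'(2\mathsf d/r_0)|\ge c$. We choose $H$ so large that $g_\perp\ge1$ in this case.
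\end{itemize}
Since $\|\Gamma'\|\le C$, every case gives $\|g\|\ge c/p$.
\end{proof}

\subsection{The Hard Function}
Split $\{1,\dots,N\}$ into $n$ groups whose sizes differ by at most one. Let $\lambda_j\le2/n$ be the fraction of indices in group $j$. Put $\delta=(\sum_j\lambda_j^2)^{1/2}$, so that $1/p\le\delta\le\min\{1,2/p\}$.

The variable is $x=(\zeta,z)$, with $\zeta\in\R^{d_1}$, $z=(z_1,\dots,z_m)$ and $z_t\in(\R^{d_2})^n$. For each $t$ and $j$, let $v_{t,j}$ be a unit vector in the $j$-th factor of $(\R^{d_2})^n$. These vectors are the hidden data. Define the unit vectors $u_t=\delta^{-1}\sum_j\lambda_jv_{t,j}$, and set
\[
\hat z_t=\sqrt w\,z_t,\qquad s_t=\sqrt{1+\|\hat z_t\|^2},\qquad y_t=\frac{\iprod{u_t}{\hat z_t}}{s_t},\qquad y_{t,j}=\frac{\iprod{v_{t,j}}{\hat z_t}}{s_t}.
\]
By convention, $y_t=1$ for $t\le0$ and $y_t=0$ for $t>m$. Write $\psi_t=\psi(y_t)$, $\phi_t=\phi(y_t)$ and
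\[
\Sigma_t=\sum_{l\ge t}\psi_l,\qquad b_t=\omega(\zeta)\,\chi(\tau-t/w),\qquad A=\frac1w\sum_{t\in\mathbb Z}\beta(\tau-t/w)\,\phi_t .
\]
The weights in $A$ sum to one. Products containing $\Pi$ or $\omega$ are zero for $\zeta\notin\Tcal$. For a small universal constant $\kappa\in(0,1]$, define
\begin{align}
W(x)&=\|\zeta\|^2-\Pi(\zeta)A-\frac{\kappa\delta}w\sum_{t=1}^mb_t(\psi_{t-1}+\psi_{t+1})(1+y_t)+\frac{\kappa\delta}{32}\|z\|^2,\label{eq:W}\\
W_j(x)&=W(x)-\frac\kappa w\sum_{t=1}^mb_t\,\psi_{t-1}\,\chi(\Sigma_t)\,(y_{t,j}-\delta y_t).\label{eq:Wj}
\end{align}
Since $\sum_j\lambda_jy_{t,j}=\delta y_t$, we have $\sum_j\lambda_jW_j=W$. If $p=1$, then $W_1=W$.

\begin{lem}[Smoothness and variance]\label{lem:smooth}
On $\{\|x\|\le48\}$, the functions $W$ and $W_j$ are tame, and $\|\nabla W_j-\nabla W\|\le C/\sqrt w$.
\end{lem}
\begin{proof}
The functions $y_t$ and $y_{t,j}$ are tame in $\hat z_t$. Each of the two non-quadratic terms of $W$ has the form $w^{-1}\sum_tc_t(\zeta)F_t(\hat z_{t-1},\hat z_t,\hat z_{t+1})$ with $c_t$ and $F_t$ tame. Near any $\zeta$, at most $Cw$ of the $c_t$ are nonzero. Fix a unit direction in $x$, and let $\ell_t$ be the norm of its part in blocks $t-1,t,t+1$. The first two derivatives of $F_t$ in this direction are at most $C\sqrt w\,\ell_t$ and $Cw\ell_t^2$. Over the relevant indices, $\sum\ell_t^2\le3$ and $\sum\ell_t\le C\sqrt w$. The product rule shows that $W$ is tame.

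It remains to show that the sum in \eqref{eq:Wj} is tame as a function of $(\zeta,\hat z)$. Indeed, $W_j-W$ then has gradient at most $C/\sqrt w$ and Hessian at most $C$ in $x$. Fix a point and a unit direction in $(\zeta,\hat z)$, and let $\ell_t$ now be the norm of block $t$ of the direction. Dots denote directional derivatives. Since $\psi\ge0$ and $\psi''$ is bounded, $|\psi'|^2\le C\psi$. Hence $|\dot\psi_t|\le C\sqrt{\psi_t}\,\ell_t$ and $|\ddot\psi_t|\le C\ell_t^2$.

Let $t_0\ge1$ be the least index with $\Sigma_{t_0}<2$. The terms with $t<t_0$ vanish together with their derivatives. As $\Sigma_{t_0-1}\le3$, the Cauchy--Schwarz inequality gives
\[
\sum_{t\ge t_0-1}\big(\psi_t+|\dot\psi_t|+|\ddot\psi_t|\big)\le C .
\]
In particular, for $t\ge t_0$, the factor $b_t\chi(\Sigma_t)(y_{t,j}-\delta y_t)$ and its first two derivatives are bounded by $C$. Multiplying by $\psi_{t-1}$ and summing with the last display proves the claim.
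\end{proof}

The next lemma excludes stationary points until the last stage is reached. The multiplier $\nu$ will account for the constraint.

\begin{lem}[No early stationary points]\label{lem:large}
Let $\kappa$ be small enough, and put $B_0=\kappa\delta/16$ and $\epsilon_0=B_0/(4\sqrt w)$. Suppose that $y_m\le1/2$, $\nu\ge0$ and $\|\nabla W(x)+\nu x\|\le\epsilon_0$. Then $\|x\|\le18$ and $\nu>0$.
\end{lem}
\begin{proof}
Let $B=B_0+\nu$. Multiplied by $\sqrt w$, block $t$ of $\nabla W+\nu x$ equals
\[
g_t=B\hat z_t-Q_t\nabla y_t,\qquad \nabla y_t=\frac{u_t}{s_t}-\frac{y_t\hat z_t}{s_t^2},
\]
where $\nabla y_t$ is taken with respect to $\hat z_t$, and
\[
Q_t=\Pi\,\beta(\tau-t/w)\phi'(y_t)+\kappa\delta\,b_t(\psi_{t-1}+\psi_{t+1})+\kappa\delta\,\psi'(y_t)\sum_{l=t\pm1,\ 1\le l\le m}b_l(1+y_l).
\]
All three terms are nonnegative. By hypothesis, $\sum_t\|g_t\|^2\le B_0^2/16$. Direct computation gives
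\[
\iprod{\nabla y_t}{u_t}=\frac{1-y_t^2}{s_t},\qquad \iprod{\nabla y_t}{\hat z_t}=\frac{y_t}{s_t^2},\qquad \|\nabla y_t\|\le\frac1{s_t}.
\]

\emph{Step 1: the norm of $x$.} We first show that $|y_t|\le3/4$ implies $s_t<2$. Suppose instead that $s_t\ge2$. The vector
\[
e=\frac{\hat z_t}{s_t}-\frac{y_tu_t}{s_t^2(1-y_t^2)}
\]
is orthogonal to $\nabla y_t$ and has norm at most $10/7$. Also $\iprod{\hat z_t}e=s_t-1/(s_t(1-y_t^2))\ge6/7$. Thus $\|g_t\|\ge0.6B>B_0/4$, a contradiction.

If $|y_t|>3/4$, then $\phi'(y_t)=\psi'(y_t)=0$ and $Q_t\le32B_0$. Hence $\|\hat z_t\|\le32/s_t+1/4$. In both cases, $\|\hat z_t\|\le6$. At most $4w+3\le7w$ indices have $Q_t\ne0$, and the others satisfy $\sum\|\hat z_t\|^2\le1/16$. Therefore $\|z\|^2\le253$. If $\zeta\notin\Tcal$, the hypothesis gives $\|(2+\nu)\zeta\|\le\epsilon_0$. So $\|\zeta\|\le7$ in all cases, and $\|x\|\le18$.

\emph{Step 2: the active stages agree.} Let $\zeta\in\supp\Pi$ and $\mathcal I=\{t\in\mathbb Z:|\tau-t/w|\le1\}$. This set consists of at least two consecutive integers, and $b_t=1$ on it. We claim that if $t\in\mathcal I$ has a neighbor $l=t\pm1$ with $y_l>1/2$, then $y_t>3/4$.

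Since $y_m\le1/2$, we have $l<m$ and $t\le m$. The claim is clear for $t\le0$. For $t\ge1$, we have $Q_t\ge\kappa\delta=16B_0$. Assume from now on that $\nu=0$. Then
\[
-\iprod{g_t}{u_t}=Q_t\frac{1-y_t^2}{s_t}-B_0y_ts_t .
\]
If $|y_t|\le3/4$, then $s_t<2$, and this is at least $3.5B_0-1.5B_0$. If $y_t<-3/4$, it is at least $3B_0/4$. Both contradict $\|g_t\|\le B_0/4$, which proves the claim for $\nu=0$. By propagation, either $\phi_t=0$ for all $t\in\mathcal I$, or $\phi_t=1$ for all $t\in\mathcal I$. The weights in $A$ sum to one, and outside $\mathcal I$ they vanish together with their derivatives. Consequently $A\in\{0,1\}$ and $\nabla_\zeta A=0$.

\emph{Step 3: $\nu=0$ is impossible.} We show that $\|2\zeta-\nabla_\zeta(\Pi A)\|\ge c/p$.
\begin{itemize}
\item If $\zeta\notin\supp\Pi$, this vector is $2\zeta$, and Lemma \ref{lem:valley}(i) applies.
\item If $\zeta\in\supp\Pi$ and $A=0$, it is again $2\zeta$. Since $\phi_0=1$, we have $0\notin\mathcal I$, so $|\tau|>1$ and Lemma \ref{lem:valley}(i) applies.
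\item If $\zeta\in\supp\Pi$ and $A=1$, it is $2\zeta-\nabla\Pi$. All elements of $\mathcal I$ are at most $m$, so $\tau\le p+1$ and Lemma \ref{lem:valley}(ii) applies.
\end{itemize}
The rest of $\nabla_\zeta W$ has norm at most $C\kappa\delta\le C\kappa/p$. Here $c$ and $C$ do not depend on $\kappa$. For small $\kappa$, we get $\|\nabla_\zeta W\|\ge c/(2p)>\epsilon_0$, a contradiction.
\end{proof}

\subsection{Transfer to the Stiefel Manifold}
Let $d=1+d_1+mnd_2$. Write the first column of $X\in\R^{d\times r}$ as $(x_0,x')$, and put $x=24x'$. Let $H'$ be a universal constant with $H'\ge W+1$ on $\{\|x\|\le48\}$. For an index $i$ in group $j$, define
\begin{equation}\label{eq:fi}
f_i(X)=c_0L\,\theta(x_0)\big(W_j(x)-H'\big).
\end{equation}
The odd factor $\theta$ hides the maximizers in the same way as the minimizers. On the convex hull of $\bar U$ we have $\|x\|\le27$. By Lemma \ref{lem:smooth}, a small universal $c_0>0$ ensures the smoothness, gradient and range bounds of Assumption \ref{assum}. It also makes the variance at most $L^2/w$. The variance is zero if $p=1$.

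\begin{lem}[Large Riemannian gradient]\label{lem:stiefel}
If $X\in\St$ and $y_m\le1/2$, then $\|\grad f(X)\|\ge cL/(p\sqrt w)$.
\end{lem}
\begin{proof}
Let $F(x_0,x')=\theta(x_0)(W(24x')-H')$, and let $g$ be its Riemannian gradient on the unit sphere at $a=(x_0,x')$. For a unit vector $e\perp a$, the matrix $(ea^\top-ae^\top)X$ is tangent to $\St$, has first column $e$, and has norm at most $\sqrt2$. Hence $\|\grad f(X)\|\ge c_0L\|g\|/\sqrt2$. Since $\epsilon_0\ge c/(p\sqrt w)$, it suffices to show that $\|g\|\ge c\epsilon_0$. As $F$ is odd in $x_0$, we may assume that $x_0\ge0$.

Let $c_1>0$ be a small universal constant. If $x_0\le c_1$, the derivative of $F$ along the unit tangent vector $(\|x'\|,-x_0x'/\|x'\|)$ is at most $-\theta'(x_0)\|x'\|+Cx_0\le-c$.

If $x_0>c_1$, parametrize the hemisphere by $x'\mapsto(\sqrt{1-\|x'\|^2},x')$. The differential of this map has norm $1/x_0\le1/c_1$. In these coordinates, the gradient of $F$ is
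\[
24\,\theta(x_0)\big(\nabla W(x)+\nu x\big),\qquad \nu=\frac{\theta'(x_0)\,(H'-W(x))}{576\,x_0\,\theta(x_0)}\ge0 .
\]
If $\nu>0$, then $x_0<1/2$ and $\|x\|>20$. So the conclusion of Lemma \ref{lem:large} fails whether or not $\nu=0$. It follows that $\|\nabla W+\nu x\|>\epsilon_0$ and $\|g\|\ge24c_1\theta(c_1)\epsilon_0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
\emph{Parameters.} Choose
\[
p=\max\Big\{1,\big\lfloor\min\{\sqrt N,(\sigma^2K/L^2)^{1/3}\}\big\rfloor\Big\},\qquad w=\Big\lceil\frac{512K}{p^3}\Big\rceil,\qquad k_0=\Big\lceil\frac n{256}\Big\rceil,\qquad d_2=256Km .
\]
Then $p^2\le N$, $p^3\le K$, $w\le513K/p^3$ and $mk_0\ge2K\ge K+1$. If $p>1$, then $L^2/w\le L^2p^3/K\le\sigma^2$. Thus \eqref{eq:fi} satisfies Assumption \ref{assum} for every choice of the hidden vectors. Since $p+14+mnd_2\le CK^3$, every $d\ge CK^3$ is obtained with some $d_1\ge p+13$.

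Draw the vectors $v_{t,j}$ independently and uniformly from their unit spheres. By conditioning on its random seed, we may assume that the algorithm is deterministic, and also that it makes exactly $K$ calls. Append one more query, at the polar factor $\bar X$ of the output.

\emph{What one call reveals.} Suppose that $y_l<1/4$ for all $l\ge t$ at a query point. Near this point, $\psi_l=\phi_l=0$ for $l\ge t$, and $\chi(\Sigma_t)=1$. The summands of \eqref{eq:W} and \eqref{eq:Wj} with index greater than $t$ vanish. Those with index $t$ add up to
\[
-\frac\kappa w\,b_t\psi_{t-1}\big(\delta(1+y_t)+y_{t,j}-\delta y_t\big)=-\frac\kappa w\,b_t\psi_{t-1}(\delta+y_{t,j}).
\]
Let $W_j^{(t)}$ be the function obtained from $W_j$ by setting $\psi_l=\phi_l=0$ for all $l\ge t$. We have shown that $W_j=W_j^{(t)}$ near the query point, and that $W_j^{(t)}$ involves only $v_{t,j}$ and the hidden vectors of the blocks $l<t$.

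\emph{Progress is slow.} Divide the $K+1$ queries into consecutive phases of $k_0$ queries, the last of which may be shorter. There are at most $m$ phases. Consider a modified interaction that uses $W_j^{(t)}$ in place of $W_j$ during phase $t$. At the start of phase $t$ we reveal all hidden vectors of the earlier blocks, and after a call to group $j$ we reveal $v_{t,j}$. Each query is a function of the vectors revealed before it. Given those vectors, the others remain independent and uniform.

Fix a query in phase $t$ and a block $l$ with $t\le l\le m$. At most $k_0-1$ vectors of this block have been revealed. Their contribution to $y_l=\delta^{-1}\sum_j\lambda_jy_{l,j}$ is at most
\[
\sqrt{k_0-1}\cdot\frac2n\cdot p\le\frac18 .
\]
The contribution of the other vectors has conditional mean zero and variance at most $1/d_2$. By Chebyshev's inequality, $\mathbb P(y_l\ge1/4)\le64/d_2$. There are at most $2Km$ pairs of a query and a block. So with probability at least $1/2$, every query in every phase $t$ has $y_l<1/4$ for all $l\ge t$. On this event, the modified and true interactions coincide by induction over the queries. In particular, $y_m<1/4$ at $\bar X$.

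\emph{Conclusion.} On the same event, Lemma \ref{lem:stiefel} gives
\[
\|\grad f(\bar X)\|^2\ge\frac{cL^2}{p^2w}\ge\frac{cL^2p}K\ge c\,\Rcal_{\rm C}.
\]
If $X\in\bar U$, then Lemma \ref{lem:basic} gives $\|\grad f(\bar X)\|\le\|\hat\nabla f(X)\|+4L\|E(X)\|$. If $X\notin\bar U$, then $L^2\|E(X)\|^2\ge L^2/64\ge c\,\Rcal_{\rm C}$. The claimed bound therefore holds on average over the hidden vectors and the seed. Hence it holds for some fixed choice of the hidden vectors.
\end{proof}

\end{document}
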